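\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Rs}{R_N^{\mathrm{strip}}}
\newcommand{\idea}[2]{\begin{center}\fbox{\parbox{0.9\linewidth}{\centering\textbf{Idea #1.} #2}}\end{center}}

\title{A Rank-One Principle for Learning Operators\\ between Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

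\begin{abstract}
We determine, up to logarithmic factors, the minimax risk of learning a bounded linear operator $X\to Y^*$ from nondegenerate Gaussian inputs and outputs with nontrivial Gaussian noise. Here $X$ and $Y$ are arbitrary separable Banach spaces, and the loss is an operator norm over compact test sets of polynomial entropy. Up to logarithms, the whole unit ball of operators is no harder to learn than its hardest family of rank-one operators with one known factor. In particular, a polynomial rate is always the slower of a scalar regression rate and a denoising rate. For bounded inputs of known law, the same holds when $Y^*$ has type~$2$ or the noise dominates the norm of $Y$. The principle holds up to a factor $N^{o(1)}$ for all bounded inputs if and only if $Y^*$ has type $p$ for every $p<2$. As applications, we obtain the minimax exponents for operators between Besov and $L^p$-Sobolev spaces, and the uniform-norm exponent for a standard class of holomorphic operators.
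\end{abstract}

\section{Introduction}

Many tasks in scientific computing require recovering a map between function spaces from examples of its action. In the basic statistical model, one sees $N$ pairs $(u_i,f_i)$ with
\begin{equation}\label{eq:model}
f_i=Au_i+w_i,\qquad 1\le i\le N,
\end{equation}
where $A$ is unknown and $w_i$ is noise. Chen and Sanz-Alonso \cite{CS} recently solved this problem for a ball of linear operators $H^s\to H^{-s'}$ on the $d$-dimensional torus. For Gaussian inputs and noise with covariances $(I-\Delta)^{-r_1}$ and $(I-\Delta)^{-r_2}$, and loss in the norm $H^t\to H^{-t'}$, they found the minimax exponent
\begin{equation}\label{eq:CS}
\min\Big\{\frac12,\ \frac{t-s}{2(r_1-s)+d},\ \frac{t'-s'}{(2(-r_2-s')+d)_+}\Big\}.
\end{equation}
No term here mixes input and output parameters. Moreover, their lower bound uses only thin strips, that is, operators supported on one row or one column of the wavelet matrix. Their upper bound relies on Hilbert norms and on a single basis in which the class, the loss and both covariances are equivalent to diagonal weights. This leaves open whether the decoupling comes from that structure or from the nature of operator learning.

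We show that it needs none of that structure. Let $X,Y$ be separable Banach spaces, let $T\subset X$ and $T'\subset Y$ be compact sets of polynomial entropy, and consider
\begin{equation}\label{eq:class}
\mcO=\{A\in\mathcal L(X,Y^*):\|A\|\le1\},\qquad
\|B\|_{T,T'}=\sup_{x\in T,\,y\in T'}|\langle Bx,y\rangle| .
\end{equation}
A \emph{strip} is a family of rank-one operators $\theta\otimes\eta$ in which one factor is fixed and known. Let $R_N$ be the minimax risk over $\mcO$, and let $\Rs$ be the supremum of the minimax risks over strips. Our first main result, Theorem~\ref{thm:main}, states that for nondegenerate Gaussian inputs and nontrivial Gaussian noise,
\[
\Rs\le R_N\lesssim(\log N)^3\,\Rs .
\]
It also gives a formula for both risks in terms of approximation problems posed separately in $X$ and in $Y$. The estimator does not need the input covariance.

Our second main result concerns bounded inputs with an arbitrary known law. This case includes nonlinear operators learned in the uniform norm. The principle persists if $Y^*$ has type~$2$, or if the noise dominates the norm of $Y$. It does not persist in general: Theorem~\ref{thm:type} identifies exactly the output spaces for which it can fail by a power of $N$.

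We then compute two families of rates. Theorem~\ref{thm:besov} extends \eqref{eq:CS} to arbitrary integrability indices in the class and in the loss, where two further terms appear. Theorem~\ref{thm:holo} gives the uniform-norm exponent for holomorphic operators, for which Hoang, Wang and Zech \cite{HWZ} obtained bounds that do not match.

Section~\ref{sec:results} states the results and Section~\ref{sec:ideas} explains the ideas. Section~\ref{sec:rate} proves the general theorems and Section~\ref{sec:explicit} derives the explicit rates. Appendix~\ref{app} proves the supporting lemmas.

\subsection{Related work}

The closest work is \cite{CS}, from which we take the thin strips and the triangular estimation region. A minimum of an input rate and an output rate appeared earlier in Jin, Lu, Blanchet and Ying \cite{JLBY}, for Hilbert--Schmidt loss between reproducing kernel spaces. Rates for diagonalizable and pseudo-differential operators are given in \cite{dHKNS,CS2}. For nonlinear operators with random noise, see \cite{AMP} for Lipschitz classes and \cite{RWZ,HWZ} for holomorphic classes. These works treat specific classes between Hilbert spaces. Banach-valued holomorphic maps with bounded perturbations are studied in \cite{ADM}.

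Reductions to a hardest subproblem are classical for linear functionals \cite{Donoho} and for quadratically convex sets under squared loss \cite{DLM}. For Euclidean loss, Neykov \cite{Neykov} characterized the minimax rate over every convex set. The dense and sparse regimes for a single function in a Besov ball are described in \cite{DJKP}. Our estimator first estimates many linear functionals and then fits an operator to them, like the polyhedral estimates of Juditsky and Nemirovski \cite{JN}. It combines the two sides by Smolyak's construction \cite{Smolyak}. Chaining of robust mean estimators appears in \cite{BM}, and the link between type and Banach-valued Monte Carlo integration in \cite{HH}.

The lower bound uses an inequality for estimating a single vector in a general norm, Lemma~\ref{lem:vector}. We make no priority claim for that lemma, and prove it for lack of a published reference in this generality. Its iteration is modeled on the Bayesian proof of the spread lemma \cite{MNSZ}; see \cite{Zadik} for a related approach to majorizing measures.

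\subsection{Notation}

Spaces are real unless stated otherwise, and $B_X$ is the closed unit ball of $X$. We write $(\theta\otimes\eta)x=\theta(x)\eta$ and $\|\theta\|_T=\sup_{x\in T}|\theta(x)|$. The letters $\xi,\xi_i$ denote signs, which are independent and uniform when random. A space has \emph{type $p$} if $\E\|\sum\xi_i\eta_i\|\le C(\sum\|\eta_i\|^p)^{1/p}$ for all finite families $(\eta_i)$.

On a vector space with a Hilbert seminorm $|\cdot|$, let $g$ be the centered linear Gaussian process with $\E g(h)^2=|h|^2$. For finite sets $S,S'$ and a linear functional $\theta$, put
\[
\rad(S)=\max_{h\in S}|h|,\qquad \omega(S)=\E\max_{h\in S}|g(h)|,\qquad |\theta|_*=\sup_{|h|\le1}\theta(h)\in[0,\infty],
\]
and $\chi(S,S')=\omega(S)\rad(S')+\rad(S)\omega(S')$. Note that $\rad(S)\le\sqrt{\pi/2}\,\omega(S)$.

We take $N\ge2$. Implicit constants may depend on the model, but not on $N$ or on the accuracy $\eps$. A subscript $\log$ allows additional powers of $\log N$, or of $\log(e/\eps)$ for functions of $\eps$. We set $a/0=\infty$ for $a>0$.

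\section{Main results}\label{sec:results}

Let $X,Y$ be separable Banach spaces. The inputs $u_i$ are i.i.d.\ copies of a random element $u$ of $X$ with law $\mu$. Let $H'\subset Y$ be a dense subspace with a countable algebraic basis, for instance the finite wavelet sums. The noises $w_i$ are i.i.d.\ copies of a centered linear Gaussian process $w$ on $H'$, and are independent of the inputs. Equation \eqref{eq:model} means that we observe $u_i$ and
\[
f_i(z)=\langle Au_i,z\rangle+w_i(z),\qquad z\in H'.
\]
We give $H'$ the seminorm $|z|=(\E w(z)^2)^{1/2}$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\E\|u\|^2<\infty$, and no nonzero $\theta\in X^*$ satisfies $\theta(u)=0$ almost surely.
\item[(A2)] The noise is nontrivial: some $\eta_0\in Y^*$ has $|\eta_0|_*<\infty$ and $\|\eta_0\|_{T'}>0$.
\item[(A3)] $T\subset B_X$ and $T'\subset B_Y$ are compact and contain nonzero points. They have polynomial entropy, meaning $\eps$-nets of size at most $\exp(C\eps^{-c})$ for $0<\eps\le1$.
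\end{itemize}

With the class and loss in \eqref{eq:class}, define
\[
R_N=\inf_{\widehat A}\sup_{A\in\mcO}\E\|\widehat A-A\|_{T,T'},
\]
where the infimum is over measurable estimators with values in $\mathcal L(X,Y^*)$. The strips are the families $\{\theta\otimes\eta:\theta\in B_{X^*}\}$ with $\eta\in B_{Y^*}$ fixed, and $\{\theta\otimes\eta:\eta\in B_{Y^*}\}$ with $\theta\in B_{X^*}$ fixed. Replacing $\mcO$ by a strip and then taking the supremum over strips defines $\Rs$.

The input law also defines a Hilbert structure. Let $H\subset X$ consist of the vectors $h=\E[\hat h(u)u]$, where $\hat h$ ranges over the closure of $X^*$ in $L^2(\mu)$. The function $\hat h$ is determined by $h$, and we put $|h|=\|\hat h\|_{L^2(\mu)}$. For $\theta\in X^*$,
\begin{equation}\label{eq:repro}
\theta(h)=\E[\hat h(u)\theta(u)],\qquad |\theta|_*=\|\theta\|_{L^2(\mu)}.
\end{equation}
By (A1), $H$ is dense in $X$. For Gaussian inputs it is the Cameron--Martin space.

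Call a finite set $S\subset H$ \emph{$\eps$-approximating} if every point of $T$ is within $\eps$ of $S$ in the norm of $X$. Let
\[
\rho(\eps)=\inf\rad(S),\qquad W(\eps)=\inf\omega(S),
\]
with both infima over $\eps$-approximating sets. Define $\rho'$ and $W'$ in the same way from $(Y,H',T')$. These four functions are finite and nonincreasing. Set
\begin{equation}\label{eq:Gamma}
\Gamma_N=\sup_{0<\eps,\eps'\le1}\min\Big\{\eps\eps',\ \frac{W(\eps)\rho'(\eps')+\rho(\eps)W'(\eps')}{\sqrt N}\Big\},\qquad L_N=\log\frac e{\Gamma_N}.
\end{equation}

\begin{theorem}[Rank-one principle]\label{thm:main}
Assume (A1)--(A3) and one of the following.
\begin{itemize}
\item[(G)] The input $u$ is centered Gaussian.
\item[(B1)] The input $u$ is bounded, and $Y^*$ has type $2$.
\item[(B2)] The input $u$ is bounded, and the noise dominates the norm: $\|z\|_Y\lesssim|z|$ on $H'$.
\end{itemize}
Then $L_N\lesssim\log N$ and
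\[
\Gamma_N/L_N\ \lesssim\ \Rs\ \le\ R_N\ \lesssim\ \Gamma_NL_N^2 .
\]
In particular, $R_N\lesssim(\log N)^3\Rs$. In case (G), the upper bound is attained by an estimator that does not depend on the input law.
\end{theorem}

\begin{proof}
The bound on $L_N$ follows from \eqref{eq:floor}. The remaining claims are Propositions~\ref{prop:upper}, \ref{prop:unknown} and~\ref{prop:lower}.
\end{proof}

For polynomial rates, two fixed vector problems suffice. Let $r_N^{\rm in}$ be the minimax risk in $\|\cdot\|_T$ for estimating $\theta\in B_{X^*}$ from $N$ pairs $(u_i,\theta(u_i)+g_i)$, with independent standard normal $g_i$. Let $r_N^{\rm out}$ be the minimax risk in $\|\cdot\|_{T'}$ for estimating $\eta\in B_{Y^*}$ from $\eta+w/\sqrt N$.

\begin{corollary}[The two sides decouple]\label{cor:decouple}
Under the assumptions of Theorem~\ref{thm:main}, $r_N^{\rm in}+r_N^{\rm out}\lesssim_{\log}R_N$. If $r_N^{\rm in}+r_N^{\rm out}\lesssim_{\log}N^{-\gamma}$ for some $\gamma>0$, then $R_N\lesssim_{\log}N^{-\gamma}$.
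\end{corollary}

Case (G) places no condition on the spaces. For bounded inputs some condition is necessary.

\begin{theorem}[The role of type]\label{thm:type}
Fix a separable Banach space $Y$.
\begin{itemize}
\item[(a)] If $Y^*$ has type $p$ for every $p<2$, then $R_N\le N^{o(1)}\Rs$ in every model with bounded inputs that satisfies (A1)--(A3).
\item[(b)] Otherwise, there are such a model and $c>0$ with $\Rs\lesssim N^{-1/2}$ and $R_N\gtrsim N^{-1/2+c}$.
\end{itemize}
\end{theorem}

We turn to explicit rates. Say that a Banach space $E$ of distributions on $\mathbb T^d$ has \emph{index} $(s,p)\in\R\times[1,\infty]$ if $B^s_{p,1}\hookrightarrow E\hookrightarrow B^s_{p,\infty}$. This covers the Besov, $L^p$-Sobolev and H\"older spaces, as well as $BV$, $L^1$ and the space of measures. Primed letters below are independent parameters, not conjugate exponents. Put
\[
\gamma(r;s,p;t,q)=\min\Big\{\frac12,\ \frac{t-s}{(2(r-s)+d)_+},\ \frac{t-s-d/q+d/p}{(2(r-s)-d+2d/p)_+}\Big\}.
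\]

\begin{theorem}[Besov and Sobolev scales]\label{thm:besov}
Let $X$ and $Y$ have indices $(s,p)$ and $(s',p')$, with smooth functions dense in both. Let $T\subset B_X$ and $T'\subset B_Y$ be closures of centered balls in spaces of indices $(t,q)$ and $(t',q')$, where
\[
t-s>d(1/q-1/p)_+,\qquad t'-s'>d(1/q'-1/p')_+ .
\]
Let the input and noise be centered Gaussian with covariances $(I-\Delta)^{-r_1}$ and $(I-\Delta)^{-r_2}$, where $r_1>s+d/2$. Then $N^{-\gamma}\lesssim R_N\lesssim_{\log}N^{-\gamma}$, with
\[
\gamma=\min\{\gamma(r_1;s,p;t,q),\ \gamma(-r_2;s',p';t',q')\}.
\]
\end{theorem}

When all four integrability indices equal $2$, the last term on each side is inactive and we recover \eqref{eq:CS}. It can be decisive otherwise. Consider operators $H^{-a}\to H^a$ with $a>d/2$, white inputs and white noise. If $T$ and $T'$ are balls of $L^1$, the loss is a multiple of the uniform norm of the integral kernel. The exponent is then $\frac12-\frac d{4a}$.

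For the second application, fix $a>1$ and $b,r>0$. Let $Q=[-1,1]^{\mathbb N}$, and let $D$ be the open complex $r$-neighborhood of $Q$ for the norm $\|v\|_{-a}=\sum_l l^{-a}|v_l|$. Let $\ell^2_b$ have norm $(\sum_l l^{2b}|c_l|^2)^{1/2}$. Let $\mathcal G$ be the class of holomorphic maps from $D$ to the closed unit ball of complex $\ell^2_b$ that are real on $Q$.

\begin{theorem}[Holomorphic operators]\label{thm:holo}
Suppose we observe $(v_i,G(v_i)+w_i)$ for $i\le N$, with $v_i$ uniform on $Q$ and $w_i$ white noise on $\ell^2$, all independent. Then, for every $\delta>0$,
\[
N^{-\gamma}\lesssim\inf_{\widehat G}\sup_{G\in\mathcal G}\E\sup_{v\in Q}\|\widehat G(v)-G(v)\|_{\ell^2}\lesssim_\delta N^{-\gamma+\delta},\qquad
\gamma=\min\Big\{\frac{a-1}{2a},\ \frac b{2b+1}\Big\}.
\]
The lower bound already holds over the affine maps of finite rank in $\mathcal G$.
\end{theorem}

The class in \cite{HWZ} adds a qualitative holomorphy condition that finite-rank affine maps satisfy, so it has the same exponent on this domain. With $\kappa_\infty=\min\{a-1,b\}$ and $\kappa_2=\min\{a-\frac12,b\}$, \cite[Theorem 1.1]{HWZ} places the exponent between $\kappa_\infty/(2\kappa_\infty+3)$ and $\kappa_\infty/(2\kappa_2+1)$. For $a=2$ and $b=1$ these bounds are $1/5$ and $1/3$, and the exponent is $1/4$.

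\begin{remark}[Nonlinear operators]\label{rem:nonlinear}
Let $U$ be a compact metric space with a probability measure of full support. Let $\mathcal F$ be a compact, convex, symmetric subset of the unit ball of $C(U)$ that separates points. Let $X$ be the completion of the finitely supported measures under the seminorm $\|m\|=\sup_{F\in\mathcal F}|\int F\,dm|$, modulo null vectors. The bipolar theorem identifies $B_{X^*}$ with $\mathcal F$. Hence $G(v)=A\delta_v$ identifies $\mcO$ with the maps $G:U\to Y^*$ such that $\langle G(\cdot),y\rangle\in\mathcal F$ for all $y\in B_Y$.

The input $u=\delta_v$ is bounded and satisfies (A1). For $T=\{\delta_v:v\in U\}$, the loss is the uniform norm on $U$. Thus, under (A2), (A3) and either (B1) or (B2), Corollary~\ref{cor:decouple} reduces polynomial rates for this class to scalar regression over $\mathcal F$ and to denoising.
\end{remark}

\begin{remark}[Scope]
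Every class between the union of the strips and $\mcO$ has the same risk up to logarithms. So a rank constraint or a nuclear norm constraint cannot improve the exponent. Our estimators use the noise law, and in the bounded cases also the input law. We make no claim about their computational cost or about the best logarithmic factors.
\end{remark}

\section{Main ideas}\label{sec:ideas}

\subsection{Scales without a basis}

In general there is no basis in which to cut $A$ into blocks, so we decompose the test vectors. Choose $\pi_jx\in H$ within about $2^{-j}$ of $x\in T$. The map $\pi_j$ need not be linear. Put $\Delta_j=\pi_j-\pi_{j-1}$, and do the same for $T'$. Then $\langle Ax,y\rangle$ is the sum of the blocks $\langle A\Delta_jx,\Delta'_ky\rangle$, and block $(j,k)$ has size $O(2^{-j-k})$. Estimating blocks produces a function on $T\times T'$, to which we fit a linear operator at the end.

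\idea{I}{Nonlinear approximation of the test vectors supplies a multiscale structure in any pair of Banach spaces.}

\subsection{Radius and width at once}

By Chevet's inequality, the noise in a block is the width of one factor times the radius of the other, plus the symmetric term, divided by $\sqrt N$. Comparing this with the size of the block suggests \eqref{eq:Gamma}. However, $\rho$ and $W$ are infima that may be approached by different sets. We cut a set of small width into pieces of small diameter and translate each piece close to the origin. Sudakov's inequality limits the number of pieces, and hence the added width.

\idea{II}{One approximating set is nearly optimal for both radius and width.}

\subsection{Each Chevet term is a strip}

Consider the term $W(\eps)\rho'(\eps')$. Convex separation turns the radius $\rho'(\eps')$ into a single output $\eta$ that is large in the loss and faint relative to the noise. The width $W(\eps)$ gives a prior on input functionals $\theta$ that are hard to estimate. The operators $\theta\otimes\eta$ then have the difficulty predicted by the product. This matches the upper bound at each $N$, without any regular behavior of the four functions.

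\idea{III}{A radius is witnessed by one vector and a width by a family of vectors, so their product is witnessed by a strip.}

\section{Minimax rate}\label{sec:rate}

Normalize $\eta_0$ in (A2) to have norm one. If $\eps\le\|\eta_0\|_{T'}/2$, every $\eps$-approximating set for $T'$ contains some $z$ with $|\eta_0(z)|\ge\eps$. Hence $\rho'(\eps)\ge\eps/|\eta_0|_*>0$. The same argument applies to $T$, with a fixed $\theta_0\in X^*$ of norm one that does not vanish on $T$. So we may fix $\eps_0\in(0,1)$ and $\rho_0>0$ with $\rho(\eps_0),\rho'(\eps_0)\ge\rho_0$. Setting one or both arguments in \eqref{eq:Gamma} equal to $\eps_0$ gives, for all $\eps\in(0,1]$,
\begin{equation}\label{eq:floor}
\Gamma_N\ge\min\Big\{\eps_0\eps,\ \frac{\rho_0\max\{W(\eps),W'(\eps)\}}{\sqrt N}\Big\},\qquad \Gamma_N\gtrsim N^{-1/2}.
\end{equation}

\subsection{Minimax upper bound}

\begin{lemma}[Simultaneous approximation]\label{lem:simul}
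For each $\eps>0$ there is a $3\eps$-approximating set $S$ with $\rad(S)\le2(\rho(\eps)+1)$ and $\omega(S)\lesssim W(\eps)+1$. The same holds for $T'$.
\end{lemma}

\begin{proof}
Put $r=\rho(\eps)+1$. Choose finitely valued maps $\alpha,\beta:T\to H$, each within $\eps$ of the identity, with $\omega(\alpha(T))\le W(\eps)+1$ and $\rad(\beta(T))\le r$. Let $\alpha(x_1),\dots,\alpha(x_m)$ be a maximal subset of $\alpha(T)$ whose pairwise $|\cdot|$-distances exceed $r$. Sudakov's inequality gives $r\sqrt{\log m}\lesssim\omega(\alpha(T))$.

For $x\in T$, choose $l$ with $|\alpha(x)-\alpha(x_l)|\le r$, and set
\[
h(x)=\alpha(x)-\alpha(x_l)+\beta(x_l).
\]
Then $\|x-h(x)\|\le3\eps$ and $|h(x)|\le2r$. The finite set $S=h(T)$ satisfies
\[
\omega(S)\le2\omega(\alpha(T))+r\sqrt{2\log(2m)}\lesssim\omega(\alpha(T))+r\lesssim W(\eps)+1.\qedhere
\]
\end{proof}

Let $J$ be the largest integer with $\eps_02^{-J}>\Gamma_N$. If $J\le1$, then $\Gamma_N\gtrsim1$ and we use the zero estimator. Otherwise we use the following construction.

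\medskip\hrule\smallskip
\noindent\textbf{Algorithm: Construction of the estimator}
\smallskip\hrule\smallskip

\noindent\textbf{Step 1: Decomposition.} For $1\le j\le J$, apply Lemma~\ref{lem:simul} with $\eps=2^{-j}$, and let $\pi_jx$ be a point of the resulting set within $3\cdot2^{-j}$ of $x$. Put $\pi_0=0$, $\Delta_j=\pi_j-\pi_{j-1}$ and $D_j=\Delta_j(T)$. Define $\pi'_k,\Delta'_k,D'_k$ likewise for $T'$.

\smallskip
\noindent\textbf{Step 2: Block estimation.} For $j,k\ge1$ with $j+k\le J$, let $Z_{jk}$ be the estimator on $D_j\times D'_k$ from Lemma~\ref{lem:gauss} (Gaussian inputs) or Lemma~\ref{lem:bounded} (bounded inputs). Put
\[
\widehat F(x,y)=\sum_{j+k\le J}Z_{jk}(\Delta_jx,\Delta'_ky).
\]

\noindent\textbf{Step 3: Fitting.} Fix a sequence dense in $\mcO$ for the loss. Let $\widehat A$ be its first member $B$ for which $\sup_{T\times T'}|\widehat F(x,y)-\langle Bx,y\rangle|$ is within $1/N$ of the infimum over $\mcO$.
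\smallskip\hrule\medskip

The dense sequence exists because $C(T\times T')$ is separable. Step~3 is measurable because each supremum is a continuous function of the finitely many block estimates.

\begin{proposition}[Minimax upper bound]\label{prop:upper}
Under (G), (B1) or (B2),
\[
\sup_{A\in\mcO}\E\|\widehat A-A\|_{T,T'}\lesssim\Gamma_NL_N^2 .
\]
If $u$ is bounded and $Y^*$ has type $p<2$, the same bound holds with an additional factor $N^{1/p-1/2}$.
\end{proposition}

\begin{proof}
By Step~3, $\|\widehat A-A\|_{T,T'}\le2\sup|\widehat F(x,y)-\langle Ax,y\rangle|+1/N$, so it suffices to bound the error of $\widehat F$. We have $2^{-J}\asymp\Gamma_N$ and $J\lesssim L_N$.

\emph{Bias.} We have $\|\Delta_jx\|\le9\cdot2^{-j}$ and $\|\Delta'_ky\|\le9\cdot2^{-k}$. The sum of all blocks with $j,k\le J$ equals $\langle A\pi_Jx,\pi'_Jy\rangle$, which is within $15\cdot2^{-J}$ of $\langle Ax,y\rangle$. Therefore
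\begin{equation}\label{eq:bias}
\Big|\langle Ax,y\rangle-\sum_{j+k\le J}\langle A\Delta_jx,\Delta'_ky\rangle\Big|
\le15\cdot2^{-J}+81\sum_{j+k>J}2^{-j-k}\lesssim\Gamma_NL_N .
\end{equation}

\emph{Retained blocks.} Let $j+k\le J$. Since $2^{-j-k}>\Gamma_N$, the second entry of the minimum in \eqref{eq:Gamma} at $(2^{-j},2^{-k})$ is at most $\Gamma_N$. Since $\eps_02^{-j}$ and $\eps_02^{-k}$ exceed $\Gamma_N$, \eqref{eq:floor} gives $W(2^{-j})+W'(2^{-k})+1\lesssim\sqrt N\Gamma_N$. Lemma~\ref{lem:simul} and monotonicity now yield
\begin{equation}\label{eq:retained}
\chi(D_j,D'_k)+\omega(D_j)+\omega(D'_k)\lesssim\sqrt N\,\Gamma_N .
\end{equation}

In case (G), Lemma~\ref{lem:gauss} bounds the expected maximal error of $Z_{jk}$ by a multiple of $\Gamma_N+\Gamma_N^2\le2\Gamma_N$. For bounded inputs, Lemma~\ref{lem:bounded} bounds it by a multiple of $\Gamma_N+\rad(D_j)\tau_N(D'_k)$. By \eqref{eq:retained}, the last term is $O(\Gamma_N)$ under (B2), and $O(N^{1/p-1/2}\Gamma_N)$ when $Y^*$ has type $p\le2$. There are at most $J^2$ blocks, which completes the proof.
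\end{proof}

The two block estimates are as follows. They are proved in Appendices~\ref{app:gauss} and~\ref{app:bounded}. In both, $S\subset H$ and $S'\subset H'\cap9B_Y$ are finite, and the constants do not depend on $S$ or $S'$.

\begin{lemma}[Gaussian inputs]\label{lem:gauss}
Assume (G). Put $Z(h,z)=\frac1N\sum_i\hat h(u_i)f_i(z)$ and $h^N=\frac1N\sum_i\hat h(u_i)u_i$. Then
\[
Z(h,z)-\langle Ah,z\rangle=\langle A(h^N-h),z\rangle+\frac1N\sum_i\hat h(u_i)w_i(z),
\]
and
\begin{align}
\E\max_{S\times S'}\Big|\frac1N\sum_i\hat h(u_i)w_i(z)\Big|&\lesssim\frac{\chi(S,S')}{\sqrt N}+\frac{\omega(S)\omega(S')}N,\label{eq:g1}\\
\E\max_S\|h^N-h\|_X&\lesssim\frac{\omega(S)}{\sqrt N}.\label{eq:g2}
\end{align}
\end{lemma}

\begin{lemma}[Bounded inputs]\label{lem:bounded}
Assume that $u$ is bounded, and put
\[
\tau_N(S')=\frac1{\sqrt N}\sup\Big\{\E\max_{z\in S'}\Big|\sum_{i\le N}\xi_ic_i\eta_i(z)\Big|:\ \sum_ic_i^2\le1,\ \eta_i\in B_{Y^*}\Big\}.
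\]
There is an estimator $Z$ such that, uniformly over $A\in\mcO$,
\[
\E\max_{S\times S'}|Z(h,z)-\langle Ah,z\rangle|\lesssim\frac{\chi(S,S')+\omega(S)}{\sqrt N}+\rad(S)\tau_N(S').
\]
Moreover, $\tau_N(S')\lesssim N^{1/p-1}$ if $Y^*$ has type $p\le2$, and $\tau_N(S')\lesssim\omega(S')/\sqrt N$ under (B2).
\end{lemma}

The bound \eqref{eq:g2} does not involve $A$. This allows the weights to be chosen from the observed inputs.

\begin{proposition}[Unknown input covariance]\label{prop:unknown}
There is an estimator, depending only on $X,Y,T,T',N$ and the noise law, whose maximal risk is $O(\Gamma_NL_N^2)$ for every input law satisfying (A1) and (G).
\end{proposition}

\begin{proof}
Let $(x,y)$ range over fixed $1/N$-nets of $T$ and $T'$. For an array $\mathbf z=(z_i(x,y))$ in $H'$, put $F_{\mathbf z}(x,y)=\sum_if_i(z_i(x,y))$. Conditionally on the inputs, its expected maximal error is at most
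\[
\mathcal C(\mathbf z)=\sup_{A\in\mcO}\max_{x,y}\Big|\langle Ax,y\rangle-\sum_i\langle Au_i,z_i(x,y)\rangle\Big|+\E_w\max_{x,y}\Big|\sum_iw_i(z_i(x,y))\Big| .
\]
This quantity does not involve $\mu$. It is continuous in the inputs, and in $\mathbf z$ on finite-dimensional subspaces. Enumerate the arrays with rational coordinates, and select the first one within $1/N$ of $\inf\mathcal C$. This selection is measurable.

On the nets, the function $\widehat F$ of Step~2 equals $F_{\mathbf z}$ for an array depending only on $\mu$ and the inputs. By \eqref{eq:bias}--\eqref{eq:g2}, this array has $\E\,\mathcal C(\mathbf z)\lesssim\Gamma_NL_N^2$. So the selected array does too. Extend its estimate to $T\times T'$ by nearest net points, which adds at most $2/N$, and apply Step~3.
\end{proof}

\subsection{Minimax lower bound}

\begin{proposition}[Minimax lower bound]\label{prop:lower}
Under (A1)--(A3) alone, $\Rs\gtrsim\Gamma_N/L_N$.
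\end{proposition}

Write $P_A$ for the law of the data. Suppose $A-B=\theta\otimes\eta$ with $|\eta|_*<\infty$. Conditionally on the inputs, the $i$th output is shifted by $\theta(u_i)\eta$. The Cameron--Martin formula and \eqref{eq:repro} give
\begin{equation}\label{eq:KL}
\KL(P_A\|P_B)=\tfrac N2\,|\theta|_*^2\,|\eta|_*^2 .
\end{equation}
The next two lemmas hold on either side, that is, for $(X,H,T)$ and for $(Y,H',T')$. The first supplies the known factor of the strip.

\begin{lemma}[A witness for the radius]\label{lem:radius}
If $0<r<\rho'(\eps')$, there is $\eta\in Y^*$ with $\|\eta\|=1$ and $\|\eta\|_{T'}\ge\eps'+r|\eta|_*$.
\end{lemma}

\begin{proof}
Let $K=\{z\in H':|z|\le r\}$. If the open $\eps'$-balls centered in $K$ covered $T'$, finitely many would do so, and then $\rho'(\eps')\le r$. Hence some $y\in T'$ is at distance at least $\eps'$ from the convex set $K$. The Hahn--Banach theorem gives $\eta$ of norm one with $\eta(y)\ge\eps'+\sup_K\eta=\eps'+r|\eta|_*$.
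\end{proof}

The second lemma handles the unknown factor. It is proved in Appendix~\ref{app:vector}.

\begin{lemma}[A witness for the width]\label{lem:vector}
Let $(P_\theta)_{\theta\in B_{X^*}}$ be laws on a standard Borel space that depend measurably on $\theta$ within finite-dimensional subspaces. Suppose that $\KL(P_\theta\|P_0)\le|\theta|_*^2/(2\sigma^2)$. Then every estimator $\widehat\theta$ of the values $(\theta(x))_{x\in T}$ satisfies
\[
\sup_{\theta\in B_{X^*}}\E_\theta\|\widehat\theta-\theta\|_T\ge c\,\frac{\min\{\eps,\sigma W(\eps)\}}{\log(e/\eps)},\qquad 0<\eps\le1,
\]
where $c>0$ depends only on the entropy constants in (A3).
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose $\eps,\eps'$ for which the minimum in \eqref{eq:Gamma} exceeds $\Gamma_N/2$. Then $\eps,\eps'>\Gamma_N/2$, and one of the two products in \eqref{eq:Gamma} exceeds $\sqrt N\Gamma_N/4$. Since \eqref{eq:KL} and both lemmas are symmetric in the two sides, we may assume that it is $W(\eps)\rho'(\eps')$.

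Take $\eta$ from Lemma~\ref{lem:radius} with $r=\rho'(\eps')/2$. Then $0<|\eta|_*<\infty$. Choose $y\in T'$ with $|\eta(y)|=\|\eta\|_{T'}$. On the strip $\{\theta\otimes\eta\}$, an estimator $\widehat A$ yields $\widehat\theta(x)=\langle\widehat Ax,y\rangle/\eta(y)$, and
\[
\|\widehat A-\theta\otimes\eta\|_{T,T'}\ge\|\eta\|_{T'}\|\widehat\theta-\theta\|_T .
\]
By \eqref{eq:KL}, Lemma~\ref{lem:vector} applies with $\sigma=1/(\sqrt N|\eta|_*)$. The minimax risk on the strip is therefore at least a constant times
\[
\frac{\eps'+r|\eta|_*}{L_N}\min\Big\{\eps,\frac{W(\eps)}{\sqrt N|\eta|_*}\Big\}
\ge\frac1{L_N}\min\Big\{\eps\eps',\frac{rW(\eps)}{\sqrt N}\Big\}\ge\frac{\Gamma_N}{8L_N}.\qedhere
\]
\end{proof}

\subsection{The role of type}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
Part (a) follows from Propositions~\ref{prop:upper} and~\ref{prop:lower} by letting $p\uparrow2$.

For (b), let $p_0<2$ be the supremum of the types of $Y^*$. The Maurey--Pisier theorem \cite{MP} states that $\ell^{p_0}$ is finitely representable in $Y^*$. So for each $m\ge1$ there are $\eta_{m,1},\dots,\eta_{m,2^m}\in B_{Y^*}$ with $\|\sum_lc_l\eta_{m,l}\|\ge\|c\|_{p_0}/2$ for all $c$. Choose $F_m\subset B_Y$, with at most $3^{2^m}$ points, such that
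\[
\Big\|\sum_lc_l\eta_{m,l}\Big\|_{F_m}\ge\frac{\|c\|_{p_0}}4\qquad\text{for all }c\in\{0,\pm1\}^{2^m}.
\]
Fix $\alpha>0$ with $2\alpha<1/p_0-1/2$, and put $T'=\{0\}\cup\bigcup_m2^{-\alpha m}F_m$. This set is compact and has $\eps$-nets of size $\exp(C\eps^{-1/\alpha})$. Let the noise be $\eta_{1,1}$ times a standard normal variable.

Let $X=\ell^1$, with basis $e_{m,l}$. Let $u=e_{m,l}$ with probability $q_m=c_\alpha2^{-(1+\alpha)m}$, where $c_\alpha$ is the normalizing constant, and let $T=\{\E u\}$. Assumptions (A1)--(A3) hold.

Let $\bar f\in Y^*$ be the mean of the outputs, and put $\widehat Ax=(\sum x_{m,l})\bar f$, so that $\widehat A\,\E u=\bar f$. If $A=\theta\otimes\eta$, then $\bar f-A\,\E u$ is a centered scalar average times $\eta$, plus the mean noise. Its expected norm is at most $2/\sqrt N$. Thus $\Rs\lesssim N^{-1/2}$.

Now choose $m$ with $2N\le2^m<4N$. For uniform signs $\xi$, let $A_\xi e_{m,l}=\xi_l\eta_{m,l}$, and let $A_\xi$ vanish on the other basis vectors. Then $A_\xi\in\mcO$. Given the inputs, at least $2^{m-1}$ of the vectors $e_{m,l}$ have not been seen. Flipping their signs preserves both the prior and the data. It moves $A_\xi$ by at least $2^{-\alpha m}q_m2^{(m-1)/p_0}/2$ in the loss. By the triangle inequality, the Bayes risk is at least half of this. Hence $R_N\gtrsim N^{1/p_0-1-2\alpha}$, and the exponent exceeds $-1/2$.
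\end{proof}

\section{Explicit rates}\label{sec:explicit}

\subsection{Polynomial rates}

\begin{lemma}\label{lem:power}
\begin{itemize}
\item[(a)] If $0<\gamma\le1/2$ and $W(\eps)+W'(\eps)\lesssim_{\log}\eps^{1-1/(2\gamma)}$, then $\Gamma_N\lesssim_{\log}N^{-\gamma}$.
\item[(b)] Suppose that $\theta_1,\dots,\theta_k\in X^*$ and $E,V>0$ satisfy, for all signs $\xi_l$ and reals $c_l$,
\[
\Big\|\sum_l\xi_l\theta_l\Big\|\le1,\qquad |\theta_l|_*\lesssim\frac1V,\qquad \Big\|\sum_lc_l\theta_l\Big\|_T\gtrsim\frac Ek\sum_l|c_l| .
\]
Then $\Rs\gtrsim E\min\{1,V/\sqrt N\}$. The same holds on the output side.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Pairs with $\eps\eps'\le N^{-\gamma}$ contribute at most $N^{-\gamma}$ to \eqref{eq:Gamma}. For the other pairs, the numerator is at most a constant times
\[
W(\eps)W'(\eps')\lesssim_{\log}(\eps\eps')^{1-1/(2\gamma)}\le N^{1/2-\gamma}.
\]

(b) Consider $A_\xi=\delta\sum_l\xi_l\theta_l\otimes\eta_0$, where $\delta=c\min\{1,V/\sqrt N\}$. For small $c$, \eqref{eq:KL} shows that neighboring sign vectors give laws with divergence at most $1/2$. The distance from $A_\xi$ to $A_{\xi'}$ is at least a multiple of $\delta E/k$ times their Hamming distance. Assouad's lemma \cite[Theorem 2.12]{Tsybakov} gives a risk of order at least $\delta E$. On the output side, use $\theta_0$ as the fixed factor.
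\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decouple}]
Put $a_N=\sup_{0<\eps\le1}\min\{\eps,W(\eps)/\sqrt N\}$, and define $a'_N$ from $W'$. Both are $\gtrsim N^{-1/2}$, and \eqref{eq:floor} gives $a_N+a'_N\lesssim\Gamma_N$.

Scalar regression is the case $Y=\R$, $T'=\{1\}$ of Theorem~\ref{thm:main}. There $\rho'(\eps')=1-\eps'\asymp W'(\eps')$, so $r_N^{\rm in}\asymp_{\log}a_N$.

For denoising, Lemma~\ref{lem:vector} gives $a'_N\lesssim_{\log}r_N^{\rm out}$. The reverse bound is trivial if $a'_N\ge1/2$. Otherwise $W'(2a'_N)\le a'_N\sqrt N$, so some $2a'_N$-approximating set has width at most $2a'_N\sqrt N$. Estimating $\eta(y)$ by the observation at a nearest point of this set has risk at most $4a'_N$. Fitting as in Step~3 gives $r_N^{\rm out}\lesssim a'_N$. The first claim now follows from Theorem~\ref{thm:main}.

For the second claim, we have $a_N+a'_N\lesssim_{\log}N^{-\gamma}$, which forces $\gamma\le1/2$. Given $\eps$, choose $N\lesssim_{\log}\eps^{-1/\gamma}$ with $a_N,a'_N<\eps$. Then $W(\eps),W'(\eps)\le\eps\sqrt N\lesssim_{\log}\eps^{1-1/(2\gamma)}$. Apply Lemma~\ref{lem:power}(a) and Theorem~\ref{thm:main}.
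\end{proof}

\subsection{Besov and Sobolev scales}

\begin{proof}[Proof of Theorem~\ref{thm:besov}]
Use periodic Meyer wavelets $\varphi_\lambda$, with $n_j\asymp2^{jd}$ of them at level $j$. In a space of index $(s,p)$, the norm of $h$ lies, up to constants, between the supremum and the sum over $j$ of
\[
2^{j(s+d/2-d/p)}\|(h_\lambda)_{|\lambda|=j}\|_p .
\]
For $h=u$, these terms have expectation $O(\sqrt{j+1}\,2^{j(s+d/2-r_1)})$. So $u$ is a Gaussian element of $X$, with $H=H^{r_1}$. Take $H'$ to be the finite wavelet sums. Then (A1) and (A2) hold. On both sides,
\[
|h|^2\asymp\sum_\lambda2^{2r|\lambda|}h_\lambda^2,
\]
with $r=r_1$ for $H$ and $r=-r_2$ for $H'$. It therefore suffices to treat one side, with arbitrary real $r$.

Let $\kappa=1/(2\gamma(r;s,p;t,q))\ge1$ and $\alpha=t-s-d(1/q-1/p)_+>0$. For $1\le k\le n_j$, put
\[
E_{jk}=2^{-j(t-s-d/q+d/p)}k^{1/p-1/q},\qquad V_{jk}=2^{j(r-s-d/2+d/p)}k^{1-1/p}.
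\]
Then $E_{jk}\lesssim2^{-j\alpha}$. At $k=n_j$ we have $E_{jk}\asymp2^{-j(t-s)}$ and $V_{jk}\asymp2^{j(r-s+d/2)}$. The definition of $\kappa$ thus gives $V_{jk}\lesssim E_{jk}^{-\kappa}$ at $k=1$ and at $k=n_j$. Both sides are powers of $k$, so this holds for every $k$.

\emph{Upper bound.} Truncating $x\in T$ at level $j$ gives an error $O(2^{-j\alpha})$ in $X$ and leaves $O(2^{jd})$ dimensions. This proves (A3).

Sort the level-$j$ coefficients of $x$ by decreasing modulus. For each dyadic $k\le n_j$, group those with ranks in $[k,2k)$. Each coefficient in the group is $O(2^{-j(t+d/2-d/q)}k^{-1/q})$. So the group has norm $O(E_{jk})$ in $X$, and $\sum2^{jr}|x_\lambda|\lesssim E_{jk}V_{jk}$ over the group.

Keep the groups with $E_{jk}>\eps$, and write $L=\log(e/\eps)$. The discarded part has norm at most a constant times $\sum_j(j+1)\min\{\eps,2^{-j\alpha}\}\lesssim\eps L^2$. The kept part $h$ uses levels $j\lesssim L$ and $O(L^2)$ groups. Hence
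\[
\sum_\lambda2^{r|\lambda|}|h_\lambda|\lesssim\eps^{1-\kappa}L^2 .
\]
Over these levels, $\E\max_\lambda2^{-r|\lambda|}|g(\varphi_\lambda)|\lesssim\sqrt L$. A finite $\eps$-net of the kept parts therefore shows that $W(C\eps L^2)\lesssim\eps^{1-\kappa}L^{5/2}$. Thus $W(\eps)\lesssim_{\log}\eps^{1-\kappa}$, and Lemma~\ref{lem:power}(a) and Theorem~\ref{thm:main} give the upper bound.

\emph{Lower bound.} Choose $k$ indices $\lambda$ at level $j$, and put
\[
\theta_\lambda(h)=c\,2^{j(s+d/2-d/p)}k^{1/p-1}h_\lambda .
\]
For small $c$, H\"older's inequality gives $\|\sum\xi_\lambda\theta_\lambda\|\le1$. Also $|\theta_\lambda|_*\lesssim1/V_{jk}$. The set $T$ contains a fixed multiple of each vector $2^{-j(t+d/2-d/q)}k^{-1/q}\sum\xi_\lambda\varphi_\lambda$, which gives the third condition in Lemma~\ref{lem:power}(b) with $E=E_{jk}$. Hence
\[
R_N\gtrsim E_{jk}\min\{1,V_{jk}/\sqrt N\}.
\]
The choice $j=0$ gives $N^{-1/2}$. Next take $k=n_j$ or $k=1$. If the corresponding denominator in $\gamma(r;s,p;t,q)$ is positive, then $V_{jk}$ grows geometrically in $j$. Choosing $j$ with $V_{jk}\asymp\sqrt N$ gives the second or the third term, respectively.
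\end{proof}

\subsection{Holomorphic operators}

\begin{proof}[Proof of Theorem~\ref{thm:holo}]
Let $\mathcal F$ consist of the restrictions to $Q$ of the holomorphic functions on $D$ that are bounded by one and real on $Q$. By Cauchy's estimate they are $1/r$-Lipschitz for $\|\cdot\|_{-a}$, and $Q$ is compact with polynomial entropy in this norm. By Montel's theorem, $\mathcal F$ is compact in $C(Q)$.

Construct $X$ and $T$ as in Remark~\ref{rem:nonlinear}. Take $Y=\ell^2_{-b}$ and $T'=B_{\ell^2}$, and let $H'$ be the finitely supported sequences. Then $\mathcal G\subset\mcO$, and (A1)--(A3) and (B1) hold.

\emph{Upper bound.} Truncating $T'$ to $n$ coordinates gives error at most $n^{-b}$ and width at most $\sqrt n$. So $W'(\eps)\lesssim\eps^{-1/(2b)}$.

Let $L_\nu$ be the orthonormal tensor Legendre polynomials on $Q$. Put $m_\nu=\|L_\nu\|_\infty$ and $c_\nu=\sup_{F\in\mathcal F}|\langle F,L_\nu\rangle|\le1$. For each $p\in(1/a,1)$, Appendix~\ref{app:legendre} shows that
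\begin{equation}\label{eq:legendre}
\sum_\nu m_\nu c_\nu^p<\infty .
\end{equation}
In particular, the Legendre series of each $F\in\mathcal F$ converges uniformly to $F$.

For $\tau>0$, let $\Lambda=\{\nu:c_\nu>\tau\}$. Every real polynomial is a multiple of an element of $\mathcal F$, so we may define $h_v\in H$ by $\hat h_v=\sum_{\nu\in\Lambda}L_\nu(v)L_\nu$. By \eqref{eq:repro} and \eqref{eq:legendre},
\[
\|\delta_v-h_v\|_X\le\sum_{\nu\notin\Lambda}m_\nu c_\nu\lesssim\tau^{1-p},\qquad
\E\sup_v|g(h_v)|\le\sum_{\nu\in\Lambda}m_\nu\lesssim\tau^{-p}.
\]
Passing to a finite net gives $W(\eps)\lesssim\eps^{1-1/(1-p)}$. Lemma~\ref{lem:power}(a) and Theorem~\ref{thm:main} yield the exponent $\min\{(1-p)/2,\ b/(2b+1)\}$. Now let $p\downarrow1/a$.

\emph{Lower bound.} Apply the proof of Lemma~\ref{lem:power}(b) twice, with $k=n$. On the input side, use the functions $\theta_l(v)=cn^{-a}v_l$ for $l\le n$, with fixed factor $e_1$. Here $E\asymp n^{1-a}$ and $V\asymp n^a$. On the output side, use $n^{-b-1/2}e_l$ for $l\le n$, with the constant function as fixed factor. Here $E=n^{-b}$ and $V=n^{b+1/2}$. Choosing $V\asymp\sqrt N$ gives the two terms in $\gamma$. Both families consist of finite-rank affine maps in $\mathcal G$, and Assouad's lemma applies to arbitrary estimators $\widehat G$.
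\end{proof}

\appendix
\section{Auxiliary materials}\label{app}

We use the following standard results, all with absolute constants.
\begin{itemize}
\item \emph{Chevet's inequality} \cite{Vershynin}. For a bounded set $K\subset\R^N$ with its Euclidean structure,
\[
\E\sup_{c\in K,\,z\in S'}\Big|\sum_ic_iw_i(z)\Big|\lesssim\chi(K,S').
\]
\item \emph{Gaussian concentration} \cite{BLM}. The variable $\max_S|g|$ has variance at most $\rad(S)^2$. It exceeds $\omega(S)+\rad(S)\sqrt{2\lambda}$ with probability at most $e^{-\lambda}$.
\item \emph{Talagrand's inequality} \cite{BLM}. Consider finitely many functions bounded by $B$, with variances at most $\sigma^2$. Let $M$ be the largest absolute deviation of their empirical means from their expectations. With probability at least $1-e^{-\lambda}$, we have $M\lesssim\E M+\sigma\sqrt{\lambda/N}+B\lambda/N$.
\item \emph{The majorizing measure theorem} \cite{Talagrand}. For finite $S$, there are maps $P_n:S\to S$, each with at most $2^{2^n}$ values and equal to the identity for large $n$, such that $\sum_{n\ge0}2^{n/2}|h-P_nh|\lesssim\omega(S)$ for all $h\in S$.
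\end{itemize}

\subsection{Gaussian inputs}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The identity follows from \eqref{eq:model}. Under (G), the process $h\mapsto\hat h(u)$ has the law of $g$, and it is jointly Gaussian with $u$.

Let $K=\{(\hat h(u_i))_{i\le N}:h\in S\}$. Conditioning on the Gaussian vector that defines $\omega(K)$ gives $\E\,\omega(K)\le\sqrt N\omega(S)$. Chevet's inequality with the unit sphere gives $\E\rad(K)\lesssim\sqrt N\rad(S)+\omega(S)$. Applying Chevet's inequality to $K\times S'$, conditionally on the inputs, proves \eqref{eq:g1}.

For \eqref{eq:g2}, let $\zeta=((\hat h(u))_{h\in S},u)$, a centered Gaussian element of $\R^S\times X$. Define bilinear maps by $B_h((c,x),(c',x'))=c_hx'$. Then $h^N$ is the average of the $B_h(\zeta_i,\zeta_i)$, and its mean is $h$. Let $\zeta_i'$ be independent copies, and put $\zeta_i^\pm=(\zeta_i\pm\zeta_i')/\sqrt2$. These are again independent copies of $\zeta$, and
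\[
B_h(\zeta_i,\zeta_i)-B_h(\zeta'_i,\zeta'_i)=B_h(\zeta_i^+,\zeta_i^-)+B_h(\zeta_i^-,\zeta_i^+).
\]
Jensen's inequality therefore gives
\[
\E\max_S\|h^N-h\|\le2\,\E\max_S\sup_{\theta\in B_{X^*}}\Big|\frac1N\sum_i\hat h(u_i)\theta(u_i')\Big| .
\]
On finite subsets of $B_{X^*}$, the Gaussian process $\theta\mapsto\theta(u')$ has radius and width at most $(\E\|u\|^2)^{1/2}$. Apply the proof of \eqref{eq:g1} with this process in place of $w$, and exhaust a countable norming set.
\end{proof}

\subsection{Bounded inputs}\label{app:bounded}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Write $\omega=\omega(S)$ and $r=\rad(S)$. We may assume $r>0$.

\emph{Decomposition.} Let $n_0$ be the least $n\ge0$ with $2^{n/2}r\ge\omega$. For $n\ge n_0$, put $v_n=2^{1-n/2}\omega$. Then $v_n\le2r$ and $v_{n_0}\ge r$. Let $E_{n_0}=P_{n_0}(S)$. For $n>n_0$, let $E_n$ consist of the nonzero increments $P_nh-P_{n-1}h$, rescaled to have length $v_n$. Each $E_n$ has at most $\exp(2^{n+1})$ elements, of length at most $v_n$.

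By the majorizing measure theorem, every $h\in S$ is a linear combination of elements of $\bigcup_nE_n$ whose coefficients have absolute sum $O(1)$. We define $Z(h,z)$ as the same combination of the estimates $Z(e,z)$ below. It suffices to bound the maximal error over these $e$.

\emph{One direction.} Fix $e\in E_n$, and put
\[
v=v_n,\qquad \ell=2^n,\qquad B=v\sqrt{N/\ell},\qquad \beta=\frac{v^2}B=\frac{B\ell}N=\frac{2\omega}{\sqrt N}.
\]
Let $\psi$ be $\hat e$ clipped to $[-B,B]$, and set $Z(e,z)=\frac1N\sum_i\psi(u_i)f_i(z)$. Recall that $|\langle Au,z\rangle|\lesssim1$, and that $\E[\hat e(u)\langle Au,z\rangle]=\langle Ae,z\rangle$. Fix $\lambda\ge3$. The error has three parts.

First, the clipping bias is at most a constant times $\E|\psi-\hat e|\le v^2/B=\beta$.

Second, let $M$ be the largest deviation over $z\in S'$ of the empirical mean of $\psi(u)\langle Au,z\rangle$ from its expectation. Put $\|\psi\|_N^2=\frac1N\sum_i\psi(u_i)^2$. Symmetrization gives
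\[
\E M\lesssim\tau_N(S')\,\E\|\psi\|_N\le v\,\tau_N(S').
\]
By Talagrand's inequality, $M\lesssim r\tau_N(S')+\lambda\beta$, except with probability $\exp(-\lambda\ell)$.

Third, conditionally on the inputs, the noise term has the law of $\|\psi\|_Nw/\sqrt N$. Since $\exp(x)\le1+2x$ on $[0,1]$,
\[
\E\exp\big(\ell\|\psi\|_N^2/v^2\big)=\E\exp\Big(\sum_i\psi(u_i)^2/B^2\Big)\le\exp(2\ell).
\]
So $\|\psi\|_N^2\le(2+\lambda)v^2$, except with probability $\exp(-\lambda\ell)$. By Gaussian concentration, outside one more event of that probability, the maximal noise term is at most
\[
\frac{v\sqrt{2+\lambda}}{\sqrt N}\big(\omega(S')+\rad(S')\sqrt{2\lambda\ell}\big)\lesssim\lambda\,\frac{\chi(S,S')}{\sqrt N}.
\]

\emph{All directions.} The total failure probability is at most $3\sum_{n\ge0}\exp(-(\lambda-2)2^n)\lesssim\exp(-\lambda)$. Integrating over $\lambda$ proves the error bound.

\emph{Bounds on $\tau_N$.} Type $p$ gives $\E\|\sum\xi_ic_i\eta_i\|\lesssim\|c\|_p\le N^{1/p-1/2}$. Under (B2), replace the signs by standard normal variables, at the cost of a factor $\sqrt{\pi/2}$. The resulting linear process has variance $\sum c_i^2\eta_i(z)^2\le\|z\|_Y^2\lesssim|z|^2$. By the Sudakov--Fernique inequality, its expected maximum over $S'\cup(-S')$ is $O(\omega(S'))$.
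\end{proof}

\subsection{Estimating one factor}\label{app:vector}

\begin{proof}[Proof of Lemma~\ref{lem:vector}]
We use only that $H$ is a dense subspace with a Hilbert seminorm. Let $T_0\subset T$ be an $\eps/2$-net with $n$ points, where $\log n\lesssim\eps^{-c}$. Write $\|\cdot\|_0=\|\cdot\|_{T_0}$, and let $r$ be the maximal risk of $\widehat\theta$ in this seminorm. We may assume $r<\infty$ and $W(\eps)>0$.

\emph{Step 1: duality.} Put $K_x=\{h\in H:\|h-x\|\le\eps/2\}$ and
\[
V=\inf_{h_x\in K_x}\E\max_{x\in T_0}|g(h_x)|\ \ge\ W(\eps).
\]
The expectation equals the maximum of $\sum_x\E[\phi_xg(h_x)]$ over random vectors $(\phi_x)$ with $\sum_x|\phi_x|\le1$. These form a weakly compact convex subset of $(L^2)^n$. The objective is affine in each argument and weakly continuous in $\phi$. Fan's minimax theorem \cite{Fan} therefore allows us to exchange the infimum and the maximum. So for some $\phi$,
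\[
\sum_x\inf_{h\in K_x}\E[\phi_xg(h)]=V .
\]
Let $p_x=\E|\phi_x|$. For $p_x>0$, put $\theta_x(h)=\E[\phi_xg(h)]/p_x$. Each infimum above is finite, and $K_x$ contains a relatively open ball of $(H,\|\cdot\|)$. Hence $\theta_x$ extends to an element of $X^*$, and
\[
v_x:=\inf_{K_x}\theta_x=\theta_x(x)-\tfrac\eps2\|\theta_x\| .
\]
Let $(\theta,v)=(\theta_x,v_x)$ with probability $p_x$, and $(\theta,v)=(0,0)$ otherwise. Then $\E v=V$. For every even convex function $\Phi$ and all $h_1,\dots,h_m\in H$,
\begin{equation}\label{eq:dominate}
\E\,\Phi(\theta(h_1),\dots,\theta(h_m))\le\E\,\Phi(g(h_1),\dots,g(h_m)).
\end{equation}
Indeed, apply Jensen's inequality under each density $|\phi_x|/p_x$, and use $\Phi(0)\le\Phi$ for the remaining mass.

\emph{Step 2: a subgaussian prior.} Choose $h_x\in K_x$ with $\E\max_x|g(h_x)|\le2V$. Since $v\le\max_x|\theta(h_x)|$, \eqref{eq:dominate} and Gaussian concentration give
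\[
\E v_+^2\le(1+\pi/2)(2V)^2\le11V^2 .
\]
By the Cauchy--Schwarz inequality, $v>V/2$ with probability at least $1/44$. On that event, $\|\theta\|_0\ge\max\{V/2,\ \eps\|\theta\|/2\}$.

With an independent sign $\xi$, put $\vartheta_0=\xi\min\{\sigma/2,1/\|\theta\|\}\,\theta$. It takes at most $2n+1$ values, all in $B_{X^*}$, and
\begin{equation}\label{eq:large}
\E\|\vartheta_0\|_0\ge\min\{\eps,\sigma V\}/176 .
\end{equation}
By \eqref{eq:dominate}, for every $h\in H$,
\begin{equation}\label{eq:subg}
\E\exp(\vartheta_0(h))\le\E\cosh(\sigma\theta(h)/2)\le\exp(\sigma^2|h|^2/8).
\end{equation}

\emph{Step 3: iterated posterior means.} Given $\vartheta_k$, draw data from $P_{\vartheta_k}$, and let $\vartheta_{k+1}$ be the conditional mean of $\vartheta_k$ given these data alone. All $\vartheta_k$ lie in the convex hull of the values of $\vartheta_0$. By Jensen's inequality, they all satisfy the outer inequality in \eqref{eq:subg}. Both $\vartheta_k$ and $\vartheta_{k+1}$ are within expected distance $r$ of $\widehat\theta$ evaluated on these data. Hence
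\begin{equation}\label{eq:slow}
\E\|\vartheta_k\|_0\le\E\|\vartheta_{k+1}\|_0+2r .
\end{equation}

Let $\mathcal D_k$ be the divergence of the posterior law of $\vartheta_k$ from its prior law. The Donsker--Varadhan inequality gives $\vartheta_{k+1}(h)\le\mathcal D_k+\sigma^2|h|^2/8$ for all $h$. Optimizing over multiples of $h$ yields $|\vartheta_{k+1}|_*^2\le\sigma^2\mathcal D_k/2$.

Put $e_k=\E|\vartheta_k|_*^2/\sigma^2$. The mutual information $\E\mathcal D_k$ is at most $\E\KL(P_{\vartheta_k}\|P_0)\le e_k/2$. Also $\E\mathcal D_0\le\log(2n+1)$. Therefore
\[
e_{k+1}\le e_k/4,\qquad e_1\le\log(2n+1).
\]
It follows that $e_m\le1$ for $m=1+\lceil\log_4\log(2n+1)\rceil\lesssim\log(e/\eps)$.

\emph{Step 4: conclusion.} If $\vartheta\in B_{X^*}$ and $|\vartheta|_*\le\sigma$, Pinsker's inequality shows that $P_\vartheta$ and $P_0$ are within $1/2$ in total variation. The two-point bound then gives $\|\vartheta\|_0\le4r$. By scaling, $\|\vartheta\|_0\le4r(1+|\vartheta|_*/\sigma)$ for every $\vartheta\in B_{X^*}$ with $|\vartheta|_*<\infty$. Thus $\E\|\vartheta_m\|_0\le8r$, and \eqref{eq:slow} gives $\E\|\vartheta_0\|_0\le(2m+8)r$. Comparing with \eqref{eq:large} proves the lemma.
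\end{proof}

\subsection{Legendre coefficients}\label{app:legendre}

We prove \eqref{eq:legendre} by the standard argument of \cite{CDS,CCS}. Recall that $m_\nu=\prod_l(2\nu_l+1)^{1/2}$. If $\varrho_l>1$ and $\sum_ll^{-a}(\varrho_l-1)<r$, then $D$ contains the product of the Bernstein ellipses with parameters $\varrho_l$. The Cauchy estimate for Legendre coefficients in those papers gives
\[
c_\nu\le\prod_{l:\,\nu_l\ne0}(2\nu_l+1)\,\frac{\pi\varrho_l}{2(\varrho_l-1)}\,\varrho_l^{-\nu_l}.
\]

Fix $\varrho>1$ with $(\varrho-1)\sum_ll^{-a}=r/3$. For a cutoff $l_0$, let $\bar\nu=(\nu_l)_{l>l_0}$ and $|\bar\nu|=\sum_{l>l_0}\nu_l$. Take $\varrho_l=\varrho+rl^a\nu_l/(3|\bar\nu|)$ when $l>l_0$ and $\nu_l\neq0$, and $\varrho_l=\varrho$ otherwise. Using $2k+1\le3^k$ and $k!\le k^k\le e^kk!$, we obtain
\[
m_\nu c_\nu^p\le\Big(\prod_{l\le l_0}C(2\nu_l+1)^2\varrho^{-p\nu_l}\Big)\Big(\frac{|\bar\nu|!}{\bar\nu!}\Big)^p\prod_{l>l_0}\beta_l^{\nu_l},\qquad \beta_l=Cl^{-ap},
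\]
where $C$ does not depend on $l_0$. The first factor is summable over $(\nu_l)_{l\le l_0}$. Since $ap>1$, we can choose $l_0$ with $\sum_{l>l_0}\beta_l<1$. H\"older's inequality then gives
\[
\sum_{\bar\nu}\Big(\frac{|\bar\nu|!}{\bar\nu!}\Big)^p\beta^{\bar\nu}
\le\Big(\sum_{\bar\nu}\frac{|\bar\nu|!}{\bar\nu!}\beta^{\bar\nu}\Big)^p\Big(\sum_{\bar\nu}\beta^{\bar\nu}\Big)^{1-p}
=\Big(1-\sum_{l>l_0}\beta_l\Big)^{-p}\prod_{l>l_0}(1-\beta_l)^{p-1}<\infty .
\]
This proves \eqref{eq:legendre}. \qed

\end{document}
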